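# When Is the Weighted Mean Uniformly Robust to Label Poisoning Attacks? Symmetry, Step Size and Local Steps in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under label poisoning attacks, decentralized gradient descent with the weighted mean aggregator is known to have a topology-independent learning error. That guarantee requires a step size that shrinks with the spectral gap. We ask whether robustness holds uniformly over networks at a fixed step size $\gamma$, and answer this for $L$-smooth nonconvex costs with a dominant well. With symmetric weights and any $\gamma\le 1/L$, poisoning a fraction $\delta$ of the agents displaces the models by $O(\delta)$ on average, on every network and at every iteration. Symmetry is also necessary. For every asymmetric doubly stochastic matrix, there are arbitrarily large networks with the same local weights on which one poisoned agent raises the loss of every agent by any prescribed amount. Over all mixing matrices whose second singular value is at most $\lambda$, uniform robustness holds if and only if $\lambda(1+\gamma L/3)\le1$. Finally, with two local steps per round instead of one, it fails even for Metropolis–Hastings weights.

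## I. Introduction

Decentralized learning replaces the server by repeated averaging among neighboring agents. Its appeal is greatest on large sparse networks, where some agents are likely to hold corrupted data. In a label poisoning attack, these agents run the prescribed algorithm on wrongly labeled samples.

Peng, Li, Vlaski and Ling [1] showed that the weighted mean tolerates such attacks well. Let $\delta$ be the fraction of poisoned agents, and let $A$ bound the disturbances of their gradients. For any doubly stochastic mixing matrix on a connected network, the learning error tends to $O(\delta^2A^2)$, which does not involve the topology.

The topology does enter through the step size. Let $\lambda'$ be the second singular value of the mixing matrix. Theorem 2 of [1] requires $\gamma L\lambda'\le(1-\lambda')/\sqrt{24}$, and its consensus term falls below $\delta^2A^2$ only when $\gamma L\lambda'=O(\delta(1-\lambda'))$. On a ring of $W$ agents with one of them poisoned, this means $\gamma=O(W^{-3})$. We instead fix the step size and the costs, and let the network vary. Our contributions are as follows.

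**C1)** For symmetric weights, we prove an $O(\delta)$ bound on the damage caused by poisoning. Its constant is independent of the network, the step size and the number of iterations. The costs may be heterogeneous and have many spurious minima (Theorem 1).

**C2)** We identify a *spectral contamination rate*, distinct from the global and local rates of [1]. When it is bounded away from zero, the poisoned agents can capture the whole network. It follows that a pattern of local weights is uniformly robust exactly when it is symmetric (Theorem 3 and Corollary 1).

**C3)** For general weights, we determine the exact critical step size, $3(1-\lambda')/(\lambda'L)$. We also show that, at every fixed step size, a vanishing fraction of agents can capture the widely used exponential graph (Theorems 2 and 4).

**C4)** We show that symmetry no longer protects the network once the agents take two local steps per round (Theorem 5).

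### A. Related Works

The robustness of the mean under label poisoning was analyzed in [2] with a server and in [1] without one. Yu and Kar [3] consider a similar threat, using gradient clipping and convex costs with a common minimizer. The placement of Byzantine agents is studied in [4].

The results closest to Theorem 1 concern algorithmic stability. Richards and Rebeschini [5] and Le Bars et al. [6] obtain graph-independent bounds by averaging a distance recursion over the network, and we use this idea in Lemma 1. The bounds in [6] are uniform in time for strongly convex costs. For nonconvex costs they grow with the number of iterations, as do the recent bounds in [7], [8]. Vogels et al. [9] argue that practical step sizes are not limited by the spectral gap, and support this in the convex case. The refined nonconvex analysis in [10] still takes a step size proportional to the gap.

Our proofs borrow several ideas:

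- With symmetric weights, decentralized gradient descent decreases a penalized cost [11], [12]. Our energy is a version, taken relative to the attack-free run, of the two-step energy for symmetric automata networks [13], [14].
- Theorem 3 adapts the spectral criterion of pinning control [15]. It exploits the sensitivity of non-normal matrices to boundary conditions [16].
- Theorem 5 builds on the area rule for invasion fronts in ecology [17], and on the method of sliding a compactly supported subsolution (see, e.g., [18]).

To our knowledge, neither the symmetry dichotomy nor the critical step size has appeared before.

### B. A Motivating Example

Place $W\ge8$ agents on a ring, and take $\gamma=1$. The regular agents hold a scalar cost $f$ with

$$f'(x)=\begin{cases}x,&x\le0.3,\\0.6-x,&0.3\le x\le0.8,\\x-1,&x\ge0.8.\end{cases}$$

Its global minimizer is $0$, and $1$ is a spurious minimizer. All agents start at $0$. One poisoned agent holds $f(x)-x$. A regular agent with model $x$ therefore sends $h(x)=\min\{1,(2x-0.6)_+\}$, and the poisoned agent sends $h(x)+1$.

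First let each agent give weights $(0.45,0.1,0.45)$ to its predecessor, itself and its successor. The message pattern $(\dots,0,\frac38,1,2,1,\frac38,0,\dots)$, centered at the poisoned agent, reproduces itself. Since $h$ is nondecreasing, this pattern bounds the messages at all iterations. At most seven agents ever move.

Now use the weights $(0.8,0.1,0.1)$, which are also doubly stochastic. An agent whose predecessor sends at least $1$ sends at least $1$ in the next round. After $W$ iterations, every model is at least $1$ and remains so.

The two systems have the same graph, costs and fraction of poisoned agents. This leads to our question:

> ***Which weighted means are robust to label poisoning uniformly over the size and shape of the network?***

## II. Problem Formulation

The set $\mathcal W$ of $W$ agents consists of regular agents $\mathcal R$ and poisoned agents $\mathcal P$. The global contamination rate is $\delta=|\mathcal P|/W<1$. The goal is to minimize $f=\frac1{|\mathcal R|}\sum_{w\in\mathcal R}f_w$ over $\mathbb R^D$.

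Every agent has a clean cost $f_w$. A regular agent trains on $\hat f_w=f_w$, while a poisoned agent trains on a corrupted cost $\hat f_w=\tilde f_w$.

A *mixing matrix* $E$ is a nonnegative, doubly stochastic, irreducible $W\times W$ matrix with positive diagonal. We write $\lambda'(E)=\|E-\frac1W\mathbf 1\mathbf 1^\top\|$. Starting from $x_w^0=x^0$, the agents iterate

$$y_w^k=x_w^k-\gamma\nabla\hat f_w(x_w^k),\qquad x_w^{k+1}=\sum_{v\in\mathcal W}E_{wv}y_v^k.\tag{1}$$

This is Algorithm 1 of [1] with the weighted mean. In the variant with *$\tau$ local steps*, $y_w^k$ is the result of $\tau$ successive gradient steps on $\hat f_w$. We take $\tau=1$ unless stated otherwise.

Let $z_w^k$ be the *attack-free run*, obtained by using $f_w$ in place of $\hat f_w$. The *damage* at iteration $k$ is

$$d_k=\frac1W\sum_{w\in\mathcal W}\|x_w^k-z_w^k\|.$$

Let $\bar x^k$ and $\bar z^k$ be the averages over $\mathcal R$. If $\nabla f$ is $L$-Lipschitz, then

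$$\|\nabla f(\bar x^k)\|\le\|\nabla f(\bar z^k)\|+\frac{Ld_k}{1-\delta}.\tag{2}$$

Thus the damage controls what the attack adds to the learning error of [1].

## III. Convergence Analysis

Throughout, $L>0$, $A>0$ and $\gamma\in(0,1/L]$ are fixed.

**Assumption 1 (Lipschitz continuous gradients).** All $f_w$ and $\tilde f_w$ have $L$-Lipschitz gradients.

**Assumption 2 (Bounded disturbances).** For all $w\in\mathcal P$ and all $x$, $\|\nabla\tilde f_w(x)-\nabla f_w(x)\|\le A$.

**Assumption 3 (Dominant well).** There are $x^*\in\mathbb R^D$ and $\mu,r>0$ such that

$$f_w(x)\ge f_w(z)+\langle\nabla f_w(z),x-z\rangle+\frac\mu2\|x-z\|^2$$

for all $w\in\mathcal W$, all $x\in\mathbb R^D$ and all $z$ with $\|z-x^*\|\le2r$.

**Assumption 4 (Successful attack-free run).** There are $G,t\ge0$ such that, for all $w\in\mathcal W$, we have $\|\nabla f_w(x^0)\|\le G$, and $\|z_w^k-x^*\|\le r$ whenever $\gamma k\ge t$.

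With the choice $f_w=f$ for $w\in\mathcal P$, the first two assumptions are taken from [1].

Assumption 3 imposes convexity only near $x^*$. It holds for a cost that is strongly convex near its global minimizer $x^*$ and grows quadratically away from it (Lemma 3). It is also preserved when an arbitrary linear term is added to each $f_w$.

For identical clean costs, Assumption 4 holds on every network, with the same $t$, once gradient descent from $x^0$ converges to $x^*$. For heterogeneous costs, it holds on every network with $t=0$ if $\|x^0-x^*\|\le r$ and $\max_w\|\nabla f_w(x^*)\|\le\mu r$.

### A. Main Results

**Definition 1 (Uniform robustness).** A family of mixing matrices is *uniformly robust* if, for all $\mu,r,G,t$, there are $C,\delta_0>0$ with the following property. For every matrix in the family, $\sup_kd_k\le C\delta$ whenever Assumptions 1–4 hold with these parameters and $\delta\le\delta_0$.

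**Theorem 1.** *Let $E$ be symmetric, let Assumptions 1–4 hold, and put $\Gamma=e^{Lt+2}$. Then*

$$\sup_{k\ge0}d_k\le\left(\frac{\Gamma A}{\mu}+\frac{24LA^2}{\mu^3r}\right)\exp\!\left(\frac{64L^2G\Gamma}{\mu^3r}\right)\delta.$$

*In particular, the family of all symmetric mixing matrices is uniformly robust.*

The constant does not involve $E$, $W$, $D$ or $\gamma$. The theorem covers Metropolis–Hastings weights on every graph, with any placement of the poisoned agents. By (2), we have $\|\nabla f(\bar x^k)\|^2\le2\|\nabla f(\bar z^k)\|^2+O(\delta^2)$ at every iteration. Under Assumptions 3 and 4, the $\delta^2$ rate of [1] therefore needs no spectral gap.

Without symmetry, a spectral gap provides the protection.

**Theorem 2.** *Let $\lambda\in(0,1)$ satisfy $\lambda(1+\gamma L/3)\le1$. Then the family of all mixing matrices with $\lambda'(E)\le\lambda$ is uniformly robust.*

In particular, if $\lambda'\le3/4$, then every step size $\gamma\le1/L$ is safe.

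### B. Lower Bounds of Learning Errors

Our lower bounds use instances that favor the learner: the clean costs are identical, and all agents start at the global minimizer. As in the lower bound of [1], poisoning changes only a linear term.

**Definition 2 (Capture).** Let $f:\mathbb R\to\mathbb R$ have global minimizer $0$. Its *tilted instance* is given by $f_w=f$, $\tilde f_w(x)=f(x)-Ax$ and $x^0=0$. A family of pairs $(E,\mathcal P)$ is *captured* if, for every $H>0$, there is one $f$ whose tilted instance satisfies Assumptions 1–4 and, on every member of the family,

$$\lim_{k\to\infty}f(x_w^k)\ge f(0)+H\qquad\text{for all }w\in\mathcal W.$$

The cost may depend on $H$, but not on the member of the family. Capture implies $\liminf_kd_k\ge\sqrt{2H/L}$. Hence a captured family with $\inf\delta=0$ is not uniformly robust.

Let $E_{\mathcal{RR}}$ be the submatrix of $E$ indexed by the regular agents, and let $\varrho$ denote the spectral radius. Define the **spectral contamination rate**

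$$\delta_{\rm sp}=1-\varrho(E_{\mathcal{RR}}).$$

**Theorem 3.** *For every $\sigma\in(0,1)$, the family of all pairs $(E,\mathcal P)$ with $\delta_{\rm sp}\ge\sigma$ is captured.*

Uniform averaging on the complete graph has $\delta_{\rm sp}=\delta$. For symmetric $E$, the Rayleigh quotient at $\mathbf 1$ gives $\delta_{\rm sp}\le\delta/(1-\delta)$. In general, the row sums give only $\delta_{\rm sp}\le\max_{w\in\mathcal R}\sum_{v\in\mathcal P}E_{wv}$, which is a weighted form of the local contamination rate of [1].

For example, consider a ring with weights $(\frac13+\alpha,\frac13,\frac13-\alpha)$ and one poisoned agent. The matrix $E_{\mathcal{RR}}$ is tridiagonal Toeplitz, with spectral radius at most $\frac13+2\sqrt{1/9-\alpha^2}$. Thus $\delta_{\rm sp}\ge3\alpha^2$ however large the ring is.

Every asymmetry behaves in this way. An *$n$-fold lift* of $E$ replaces each entry $E_{wv}$ by the block $E_{wv}\Pi_{wv}$, where the $\Pi_{wv}$ are $n\times n$ permutation matrices with $\Pi_{vw}=\Pi_{wv}^\top$ and $\Pi_{ww}=I$. Each agent of a lift has the same incoming and outgoing weights as its original in $E$.

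**Corollary 1.** *The connected lifts of a mixing matrix $E$ are uniformly robust if and only if $E=E^\top$. If $E\ne E^\top$, there is a captured family consisting of one connected $n$-fold lift for each $n\ge2$, each with a single poisoned agent.*

Next we show that the condition in Theorem 2 is exact. The *exponential graph* [19] has $W=2^n$ agents indexed modulo $W$. Agent $w$ gives weight $\frac1{n+1}$ to itself and to each of $w-2^i$, $0\le i<n$.

**Theorem 4.** *Let $\lambda\in(0,1)$ satisfy $\lambda(1+\gamma L/3)>1$. For a permutation matrix $\Pi$, let $E_\Pi=\lambda\Pi+\frac{1-\lambda}W\mathbf 1\mathbf 1^\top$, so that $\lambda'(E_\Pi)=\lambda$.*

1. *The matrices $E_\Pi$, with $\Pi$ a cyclic shift and one poisoned agent, form a captured family.*
2. *There is a fixed $f$ whose tilted instance satisfies Assumptions 1–4 and has the following property. For all large $W$, some $E_\Pi$ with one poisoned agent gives $\lim_k|f'(\bar x^k)|\ge(\gamma L)^3A/32$.*
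3. *The exponential graphs with $\lceil\lambda n\rceil<n$ and $2^{\lceil\lambda n\rceil}$ consecutive poisoned agents form a captured family. Here $\delta\le2W^{\lambda-1}$.*

Part 2 shows that the learning error in the sense of [1] can also stay bounded away from zero as $\delta\to0$. This happens on a complete graph, where the global and local contamination rates both equal $1/W$.

Part 3 applies at every fixed step size, since $\lambda$ may be taken close to $1$. In contrast, hypercubes with uniform weights have the same degree and are uniformly robust by Theorem 1.

Finally, consider the *ring lattice of width $m$*, in which agent $w$ gives weight $\frac1{2m+1}$ to each of $w-m,\dots,w+m$. These are the Metropolis–Hastings weights.

**Theorem 5.** *For every $\tau\ge2$, there is an $m$ with the following property. With $\tau$ local steps, the sufficiently large ring lattices of width $m$, each with one poisoned agent, form a captured family.*

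Table I summarizes the results.

| Mixing matrices | Local steps | Uniformly robust? |
|---|---|---|
| All symmetric matrices | $1$ | Yes |
| Connected lifts of $E$ | $1$ | If and only if $E=E^\top$ |
| All matrices with $\lambda'\le\lambda$ | $1$ | If and only if $\gamma L\le3(1-\lambda)/\lambda$ |
| Exponential graphs | $1$ | No |
| All Metropolis–Hastings matrices | $\ge2$ | No |

*Table I. Uniform robustness of the weighted mean at a fixed step size $\gamma\le1/L$.*

**Remark 1.** Theorem 1 needs the well to be globally dominant. The proof of Theorem 5 also applies with $\tau=1$ to a two-well cost whose second well is the deeper one. One poisoned agent then moves every agent out of the first well.

**Remark 2.** The lower bounds do not contradict [1], whose step size depends on the network. They are worst-case statements. The cost $f$ depends on $\gamma$, $H$ and the family, and it has many shallow wells when the asymmetry is weak or local steps are used. We have not optimized the constant in Theorem 1, and we do not treat stochastic gradients.

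## IV. Conclusion

At a fixed step size, double stochasticity does not by itself make the weighted mean robust to label poisoning. For costs with a dominant well, symmetric weights with one local step keep the damage proportional to the global contamination rate on every network. Any asymmetry, or a second local step, allows one agent to capture arbitrarily large networks. With one local step, a spectral gap restores robustness exactly up to the step size $3(1-\lambda')/(\lambda'L)$. How gradient noise changes these thresholds remains open.

## Appendix A: Proof of Theorem 1

Let $h_w(x)=x-\gamma\nabla f_w(x)$ and $T=\lceil t/\gamma\rceil$. Then $(1+\gamma L)^{T+1}\le\Gamma$. Note also that $\mu\le L$. Define

$$u_w^k=x_w^k-z_w^k,\qquad p_w^k=y_w^k-h_w(z_w^k).$$

We stack these as the rows of matrices $u^k$ and $p^k$, and use the Frobenius norm and inner product. Then $u^0=0$ and $u^{k+1}=Ep^k$. Put

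$$q_k=\frac1W\|u^k\|^2,\qquad s_k=\max_w\|z_w^{k+1}-z_w^k\|.$$

**Lemma 1.** *Under Assumptions 1–4, the following hold for any mixing matrix.*

*(a) For $k\le T+1$, $d_k\le\Gamma A\delta/L$ and $\sqrt{q_k}\le\Gamma A\sqrt\delta/L$.*

*(b) For $k\ge T$, $d_{k+1}\le(1-\gamma\mu)d_k+\gamma\left(\frac{2L}rq_k+A\delta\right)$.*

*(c) $\sum_{k\ge0}s_k\le2G\Gamma/\mu$.*

*Proof.* Multiplication by a doubly stochastic matrix does not increase the sum, the sum of squares, or the maximum of the row norms. Assumption 2 gives

$$\|p_w^k\|\le\|h_w(z_w^k+u_w^k)-h_w(z_w^k)\|+\gamma A\,\mathbb 1\{w\in\mathcal P\}.\tag{3}$$

Each $h_w$ is $(1+\gamma L)$-Lipschitz. Hence $d_{k+1}\le(1+\gamma L)d_k+\gamma A\delta$ and $\sqrt{q_{k+1}}\le(1+\gamma L)\sqrt{q_k}+\gamma A\sqrt\delta$. Iterating proves (a).

On the ball of radius $2r$ around $x^*$, we have $\mu I\preceq\nabla^2f_w\preceq LI$ almost everywhere, so $h_w$ is $(1-\gamma\mu)$-Lipschitz there. Let $k\ge T$. If $\|u_w^k\|\le r$, the first term on the right of (3) is at most $(1-\gamma\mu)\|u_w^k\|$. Otherwise, it is at most

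$$(1+\gamma L)\|u_w^k\|\le(1-\gamma\mu)\|u_w^k\|+\frac{2\gamma L}r\|u_w^k\|^2.$$

Averaging over $w$ proves (b).

For (c), we have $s_0\le\gamma G$ and $s_{k+1}\le(1+\gamma L)s_k$ for all $k$. For $k\ge T$, we have $s_{k+1}\le(1-\gamma\mu)s_k$. The sum is therefore at most $G\Gamma/L+G\Gamma/\mu$. ∎

In view of (b), it remains to control $q_k$. Define

$$b_k(u)=\sum_w\left[\hat f_w(z_w^k+u_w)-\hat f_w(z_w^k)-\langle\nabla f_w(z_w^k),u_w\rangle\right],$$

$$\psi_k(u)=\tfrac12\|u\|^2-\gamma b_k(u).$$

The function $b_k$ is $L$-smooth, so $\psi_k$ is convex. Moreover, $p^k=\nabla\psi_k(u^k)$. Our energy is

$$V_k=\frac1{\gamma W}\left[\langle u^k,p^k\rangle-\psi_k(u^k)-\psi_{k+1}(u^{k+1})\right].$$

**Upper bound on the energy.** Both $\|u^1\|$ and $\|\nabla\psi_1(0)\|$ are at most $\gamma A\sqrt{\delta W}$. Since $\psi_1$ is convex and $\psi_1(0)=0$,

$$V_0=-\frac{\psi_1(u^1)}{\gamma W}\le\gamma A^2\delta\le\frac{A^2\delta}\mu.$$

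The symmetry of $E$ is used only in the identity

$$\langle u^{k+1},p^{k+1}\rangle=\langle Ep^k,p^{k+1}\rangle=\langle p^k,u^{k+2}\rangle.$$

Together with the convexity of $\psi_k$, it gives

$$\begin{aligned}\gamma W(V_{k+1}-V_k)&=\langle p^k,u^{k+2}-u^k\rangle+\psi_k(u^k)-\psi_{k+2}(u^{k+2})\\&\le\psi_k(u^{k+2})-\psi_{k+2}(u^{k+2})\\&=\gamma(b_{k+2}-b_k)(u^{k+2}).\end{aligned}$$

The $w$-th summand of $b_{k+2}-b_k$ vanishes at $u_w=0$, and its gradient has norm at most $2L\|z_w^{k+2}-z_w^k\|$. Writing $\hat s_j=s_{j-2}+s_{j-1}$, we obtain $V_{k+1}-V_k\le2L\hat s_{k+2}d_{k+2}$. Thus, for $k\ge1$,

$$V_{k-1}\le\frac{A^2\delta}\mu+2L\sum_{j=2}^k\hat s_jd_j.\tag{4}$$

**Lower bound on the energy.** Since $u^k-p^k=\gamma\nabla b_k(u^k)$,

$$WV_k=\frac{\|p^k\|^2-\|Ep^k\|^2}{2\gamma}+\left[b_k(u^k)-\frac\gamma2\|\nabla b_k(u^k)\|^2\right]+b_{k+1}(u^{k+1}).$$

The first term is nonnegative. By the descent lemma, the bracket is at least $b_k(p^k)$. For $k\ge T$ and any $u$, Assumptions 2–4 give

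$$b_k(u)\ge\frac\mu2\|u\|^2-A\sum_{w\in\mathcal P}\|u_w\|\ge\frac\mu4\|u\|^2-\frac{A^2\delta W}\mu.$$

Hence $V_{k-1}\ge\frac\mu4q_k-2A^2\delta/\mu$ for $k\ge T+1$. Combining this with (4) yields

$$q_k\le\frac{12A^2\delta}{\mu^2}+\frac{8L}\mu\sum_{j=2}^k\hat s_jd_j,\qquad k\ge T+1.\tag{5}$$

**Combining the bounds.** For $k\ge0$, define the nondecreasing sequence

$$Y_k=\left(\frac{\Gamma A}\mu+\frac{24LA^2}{\mu^3r}\right)\delta+c\sum_{j=2}^k\hat s_jd_j,\qquad c=\frac{16L^2}{\mu^2r}.$$

We claim that $d_{k+1}\le Y_k$. For $k\le T$, this follows from Lemma 1(a). For $k\ge T+1$, inequality (5) gives $\frac{2L}rq_k+A\delta\le\mu Y_k$. By Lemma 1(b) and induction,

$$d_{k+1}\le(1-\gamma\mu)Y_{k-1}+\gamma\mu Y_k\le Y_k.$$

It follows that $Y_k\le(1+c\hat s_k)Y_{k-1}$ for $k\ge2$, while $Y_1=Y_0$. Lemma 1(c) now gives $Y_k\le Y_0\exp(4cG\Gamma/\mu)$, which is the stated bound. ∎

## Appendix B: Proof of Theorem 2

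The constant $1/3$ comes from the next lemma. Its first step is the interpolation argument for smooth functions in [20].

**Lemma 2.** *Let $\phi$ be $L$-smooth, with $\phi(0)=0$ and $\phi\ge\frac\mu2\|\cdot\|^2$. Then, for all $u$,*

$$\|u-\gamma\nabla\phi(u)\|\le\left(1+\frac{\gamma(L-\mu)}3\right)\|u\|.$$

*Proof.* Put $g=\nabla\phi(u)$. If $\|u-g/L\|\le\|u\|$, the claim follows from the convexity of the norm. Otherwise, the descent lemma gives

$$\phi(u)\ge\phi(u-g/L)+\frac{\|g\|^2}{2L}\ge\frac\mu2\|u\|^2+\frac{\|g\|^2}{2L}.$$

For every $y$, smoothness and $\nabla\phi(0)=0$ give

$$\phi(u)+\langle g,y-u\rangle-\frac L2\|y-u\|^2\le\phi(y)\le\frac L2\|y\|^2.$$

Taking $y=(u+g/L)/2$ and combining the two displays, we get

$$\frac3{4L}\|g\|^2-\frac12\langle g,u\rangle\le\left(\frac L4-\frac\mu2\right)\|u\|^2.$$

Completing the square yields

$$\left\|g-\frac L3u\right\|^2\le\frac{4L^2-6L\mu}9\|u\|^2\le\left(\frac{2L-\mu}3\right)^2\|u\|^2.$$

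Therefore $\|u-\gamma g\|\le(1-\frac{\gamma L}3)\|u\|+\gamma\frac{2L-\mu}3\|u\|$, as claimed. ∎

Let $\kappa=\lambda(1+\gamma(L-\mu)/3)$. By hypothesis, $\kappa<1$. For $k\ge T$, Lemma 2 applies to

$$\phi(u)=f_w(z_w^k+u)-f_w(z_w^k)-\langle\nabla f_w(z_w^k),u\rangle$$

and bounds the first term on the right of (3). Now write

$$u^{k+1}=\tfrac1W\mathbf 1\mathbf 1^\top u^{k+1}+\left(E-\tfrac1W\mathbf 1\mathbf 1^\top\right)p^k.$$

Each row of the first term has norm at most $d_{k+1}$. Hence

$$\sqrt{q_{k+1}}\le d_{k+1}+\kappa\sqrt{q_k}+\gamma A\sqrt\delta,\qquad k\ge T.\tag{6}$$

Set

$$Q=\frac{\Gamma A}{L(1-\kappa)},\qquad C=\frac{\Gamma A}\mu+\frac{2LQ^2}{\mu r},\qquad\delta_0=\left(\frac A{LC}\right)^2.$$

For $\delta\le\delta_0$, we show by induction that $d_k\le C\delta$ and $q_k\le Q^2\delta$. Lemma 1(a) covers $k\le T$. Suppose that both bounds hold at some $k\ge T$. Lemma 1(b) gives $d_{k+1}\le C\delta\le A\sqrt\delta/L$. Then (6) and $\Gamma\ge2$ give

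$$\sqrt{q_{k+1}}\le\left(\frac{2A}L+\kappa Q\right)\sqrt\delta\le Q\sqrt\delta.$$

This completes the proof. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

We first construct the costs used in all the lower bounds.

**Lemma 3.** *Let $f$ be $L$-smooth, and $\mu_0$-strongly convex on the ball of radius $r_0$ around $x^*$. Suppose that $f(x)\ge f(x^*)+\frac{\mu_0}2\|x-x^*\|^2$ for all $x$. Then $f$ satisfies Assumption 3 with $\mu=\mu_0/4$ and $r=\mu_0r_0/(8L)$.*

*Proof.* Let $\|z-x^*\|\le2r\le r_0/4$, and put $s=\|x-x^*\|$. If $s\le r_0$, strong convexity gives the claim. If $s>r_0$, convexity on the ball and $\|\nabla f(z)\|\le2Lr$ give

$$f(z)+\langle\nabla f(z),x-z\rangle\le f(x^*)+2Lrs\le f(x)-\frac{\mu_0}4s^2.$$

Since $\|x-z\|\le5s/4$, we have $\frac{\mu_0}4s^2\ge\frac{\mu_0}8\|x-z\|^2$. ∎

A *profile* is a $1$-Lipschitz, $1$-periodic function $g$ such that:

- $g>0$ on $(0,\vartheta)$ and $g<0$ on $(\vartheta,1)$, for some $\vartheta\in(0,1)$;
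- $\int_0^1g>0$;
- $g'\ge1/2$ on a right neighborhood of $0$.

For $\beta\in(0,\frac14)$, the *triangular profile* equals $x$ on $[-\beta,\frac12-\beta]$ and $1-2\beta-x$ on $[\frac12-\beta,1-\beta]$. It has $\vartheta=1-2\beta$ and $\int_0^1g=\frac14-\beta$.

Fix a profile $g$ and numbers $\epsilon\in(0,\gamma L]$ and $a>0$. For an integer $N\ge1$, let $g_N(x)$ equal $x$ for $x\le0$, $g(x)$ on $[0,N]$, and $x-N$ for $x\ge N$. Define the *staircase cost*

$$f(x)=\frac{\epsilon\ell^2}\gamma\int_0^{x/\ell}g_N(s)\,ds,\qquad\ell=\frac{\gamma A}a.\tag{7}$$

This cost is $L$-smooth. Its local minimizers are $0,\ell,\dots,N\ell$, and their values increase linearly. It is strongly convex near $0$, positive elsewhere, and quadratic outside a bounded interval, so Lemma 3 applies. The attack-free run stays at $0$. Hence the tilted instance satisfies Assumptions 1–4, with parameters independent of the network.

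From now on, we measure models in units of $\ell$. A regular gradient step is then the nondecreasing map $h(x)=x-\epsilon g_N(x)$, and a poisoned step is $h+a$. We write $h^\tau$ for the $\tau$-fold composition.

Call a pair $x,y\in[0,\infty)^W$ a *resting state* if

$$x=Ey,\qquad y_w\ge h^\tau(x_w)+a\,\mathbb 1\{w\in\mathcal P\}\quad\text{for all }w.\tag{8}$$

In this definition, $h$ may be any function that equals $x-\epsilon g(x)$ on $[0,1]$ and has all its difference quotients in $[1-\epsilon,1+\epsilon]$.

**Lemma 4.** *Fix $g$, $\epsilon$, $a$ and $\tau$. Suppose that every resting state of every member of a family satisfies $\min_wy_w>\vartheta$. Then the family is captured.*

*Proof.* Run the tilted instance of (7). One iteration is a continuous, order-preserving map of $[0,N+a/\epsilon]^W$ into itself. Since $x^0=0$, the iterates increase to a fixed point $x$. Together with its messages $y$, this point satisfies (8).

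Suppose that $\min_wx_w<N$, and let $j=\lfloor\min_wx_w\rfloor$. Subtract $j$ from all models and messages, and replace $h$ by $h(\cdot+j)-j$. By periodicity, we obtain a resting state whose smallest model $x_{\min}$ lies in $[0,1)$. By (8),

$$x_{\min}\ge\min_wy_w\ge h^\tau(x_{\min}).$$

The hypothesis gives $x_{\min}\in(\vartheta,1)$. On this interval $h^\tau(x)>x$, a contradiction.

Thus every limit is at least $N$. Its cost is at least $N\frac{\epsilon\ell^2}\gamma\int_0^1g$, which exceeds $H$ for large $N$. ∎

**Proof of Theorem 3.** Take any profile, $a=1$ and $\epsilon=\min\{\gamma L,\sigma\}$. In a resting state, let $\Delta_w=(1-y_w)_+$. Then $\Delta_w=0$ for $w\in\mathcal P$. For $w\in\mathcal R$, the equality $h(1)=1$ and the convexity of $(\cdot)_+$ give

$$\Delta_w\le(1+\epsilon)(1-x_w)_+\le(1+\epsilon)\sum_{v\in\mathcal R}E_{wv}\Delta_v.$$

The nonnegative matrix $(1+\epsilon)E_{\mathcal{RR}}$ has spectral radius at most $1-\sigma^2<1$. Iterating the inequality gives $\Delta=0$, so Lemma 4 applies. ∎

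**Proof of Corollary 1.** Lifts of a symmetric matrix are symmetric, so Theorem 1 gives one direction.

For the other, let $E$ be $m\times m$, and relabel the agents so that $E_{12}>E_{21}$. Take $n$ copies of the network, with agents $(w,j)$ for $0\le j<n$. Rewire the edge $\{1,2\}$ so that it joins $(1,j)$ to $(2,j-1\bmod n)$. Poison only the agent $(1,0)$.

A doubly stochastic matrix carries equal total weight in the two directions across every cut. Hence $\{1,2\}$ is not a bridge of the underlying undirected graph, and the lift is connected. By the same balance property, it is irreducible.

Let $E(\eta)$ be obtained from $E$ by multiplying $E_{12}$ by $e^{-\eta}$ and $E_{21}$ by $e^\eta$. Its Perron root is simple. At $\eta=0$, the root equals $1$, and its left and right eigenvectors are both $\mathbf 1$. Its derivative there is therefore $(E_{21}-E_{12})/m<0$. So there are $\eta>0$, $\sigma\in(0,1)$ and a positive vector $\chi$ with $E(\eta)\chi=(1-\sigma)\chi$.

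On the regular agents of the lift, define $\zeta_{(w,j)}=e^{\eta j}\chi_w$. The only edge that wraps around modulo $n$ meets the poisoned agent. Hence the regular submatrix $F$ of the lift satisfies $F\zeta\le(1-\sigma)\zeta$ entrywise. Since $\zeta$ is positive, $\varrho(F)\le1-\sigma$ for every $n$. Theorem 3 completes the proof. ∎

## Appendix D: Proof of Theorem 4

Take $a=1$ and $\epsilon=\gamma L$. Since $\beta/(1-\beta)\to1/3$ as $\beta\to1/4$, we can choose a triangular profile with

$$\lambda y_\circ\ge1-\beta,\qquad\text{where }y_\circ=h(1-\beta)=1-\beta+\epsilon\beta\in(\vartheta,1].$$

In a resting state, call an agent $w$ *converted* if $y_w\ge y_\circ$. Poisoned agents are converted. If an agent gives total weight at least $\lambda$ to converted agents, then its model is at least $1-\beta$, so it is converted too.

**Part 1.** Each agent gives weight at least $\lambda$ to its predecessor. By induction around the cycle, all agents are converted, and Lemma 4 applies.

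**Part 2.** Use (7) with $N=1$. Let $\Pi$ cyclically permute $n=\lfloor\epsilon^2W/16\rfloor$ agents, including the poisoned one, and fix the rest. As in Lemma 4, the iterates converge to a resting state, and all models and messages lie in $[0,2/\epsilon]$. Every agent on the cycle is converted. In particular, its regular agents have limiting models at least $1-\beta>3/4$.

The agents off the cycle share a model $o^k$, which satisfies

$$o^{k+1}\le h(o^k)+\frac nW\cdot\frac2\epsilon\le h(o^k)+\frac\epsilon8.$$

Since $h(x)=(1-\epsilon)x$ on $[0,\frac14]$, induction gives $o^k\le1/8$. Therefore, for large $W$,

$$\frac{\epsilon^2}{32}\le\frac34\cdot\frac{n-1}{W-1}\le\lim_k\bar x^k\le\frac18+\frac\epsilon8\le\frac14.$$

For $x\in[0,\frac14]$, we have $f'(\ell x)=\epsilon Ax$. The limiting gradient is thus at least $\epsilon^3A/32$.

**Part 3.** Put $j=\lceil\lambda n\rceil$, and poison the agents $0,\dots,2^j-1$. A regular agent $w\in\{2^j,\dots,W-1\}$ listens to the agents $w-2^i$ for $0\le i\le j$. All of them lie in $\{0,\dots,w-1\}$, and their total weight is $\frac{j+1}{n+1}\ge\lambda$. By induction on $w$, all agents are converted, and Lemma 4 applies. ∎

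## Appendix E: Proof of Theorem 5

**Step 1: A profile on which local steps favor the higher well.** We find a profile $g$ and $\epsilon\le\min\{\gamma L,\frac12\}$ such that

$$\alpha:=\int_0^1\big(h^\tau(x)-x\big)\,dx>0.\tag{9}$$

This is impossible for $\tau=1$, where $\alpha=-\epsilon\int_0^1g$. For $0<c\le1/2$, let

$$g(x)=\begin{cases}\frac1{3\pi}\sin(3\pi x),&0\le x\le\frac13,\\[2pt]-\frac c{3\pi}\sin\big(\frac\pi2(3x-1)\big),&\frac13\le x\le1,\end{cases}$$

extended periodically. Direct integration gives

$$\int_0^1g=\frac{2-4c}{9\pi^2},\qquad\int_0^1g\,(g')^2=\frac{2-c^3}{27\pi^2}>0.$$

On each of $[0,\frac13]$ and $[\frac13,1]$, the function $g$ is smooth and vanishes at the endpoints, and $h$ maps the interval into itself. Taylor expansion gives, uniformly on each interval,

$$h^i(x)=x-i\epsilon g+\binom i2\epsilon^2gg'+O(\epsilon^3),$$

$$g(h^i(x))=g-i\epsilon gg'+\epsilon^2\left[\binom i2g(g')^2+\frac{i^2}2g^2g''\right]+O(\epsilon^3).$$

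On each interval, $\int gg'=0$ and $\int g^2g''=-2\int g(g')^2$. Hence

$$\int_0^1g\circ h^i=\int_0^1g-\binom{i+1}2\epsilon^2\int_0^1g(g')^2+O(\epsilon^3).$$

Since $h^\tau(x)-x=-\epsilon\sum_{i=0}^{\tau-1}g(h^i(x))$, we obtain

$$\alpha=-\tau\epsilon\int_0^1g+\binom{\tau+1}3\epsilon^3\int_0^1g(g')^2+O(\epsilon^4).$$

For $c=1/2$ and $\tau\ge2$, this is positive for all small $\epsilon>0$. Fix such an $\epsilon$. By continuity, (9) still holds for some $c<1/2$. For this $c$, the function $g$ is a profile with $\vartheta=1/3$.

**Step 2: A finite pattern that sustains itself.** Let $\Phi$ be the restriction of $h^\tau$ to $[0,1]$. It is an increasing homeomorphism of $[0,1]$, and $\int_0^1\Phi^{-1}=\frac12-\alpha$.

Choose $m\ge1$ with $\eta:=\frac1{2m+1}\le\frac\alpha2$, and then an integer $n>m/\alpha$. Let $E$ be a ring lattice of width $m$ with $W\ge n+2m+1$, and let $\mathcal I=\{0,\dots,n-1\}$. Among vectors in $[0,1]^W$ supported on $\mathcal I$, let $\omega$ minimize the continuous function

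$$J(\omega)=\sum_{w\in\mathcal I}\int_0^{\omega_w}\big(\Phi^{-1}(s)+\eta\big)\,ds-\frac12\omega^\top E\omega.$$

Since $\mathbf 1_{\mathcal I}^\top E\mathbf 1_{\mathcal I}\ge n-m$, we have $J(\mathbf 1_{\mathcal I})\le(m-n\alpha)/2<0=J(0)$. Thus $\omega\ne0$. A positive coordinate can be decreased, so the partial derivative of $J$ in it is nonpositive:

$$\Phi^{-1}(\omega_w)+\eta\le(E\omega)_w\qquad\text{whenever }\omega_w>0.\tag{10}$$

Let $\nu=\max_w\omega_w$. At a coordinate attaining this maximum, (10) gives $\Phi^{-1}(\nu)<\nu$, that is, $\Phi(\nu)>\nu$. Since $\Phi(x)\le x$ on $[0,\vartheta]$, it follows that $\nu>\vartheta$.

**Step 3: Seeding and sliding.** Poison agent $0$, and take $a=(2^\tau/\eta)^n$, which does not depend on $W$. Consider any resting state. Since $h(x)\ge x/2$ for $x\ge0$, we have $y_0\ge a$ and $y_{w+1}\ge2^{-\tau}\eta y_w$. Hence $y_w\ge1$ on $\mathcal I$, and so $y\ge\omega$ entrywise.

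Shifting the averaging window by one position removes a single entry of $\omega$, with weight $\eta$. Whenever $\omega_w>0$, inequality (10) therefore gives

$$x_{w+1}\ge(E\omega)_{w+1}\ge(E\omega)_w-\eta\ge\Phi^{-1}(\omega_w),$$

and hence $y_{w+1}\ge\omega_w$. Thus $y$ also dominates the rotation of $\omega$ by one position.

Property (10) is invariant under rotation, so we can repeat the argument around the ring. We conclude that $\min_wy_w\ge\nu>\vartheta$. Lemma 4 completes the proof. ∎

## References

[1] J. Peng, W. Li, S. Vlaski, and Q. Ling, "Topology-independent robustness of the weighted mean under label poisoning attacks in heterogeneous decentralized learning," arXiv:2601.02682, 2026.

[2] J. Peng, W. Li, S. Vlaski, and Q. Ling, "Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data," *J. Mach. Learn. Res.*, 2025.

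[3] S. Yu and S. Kar, "Secure distributed optimization under gradient attacks," arXiv:2210.15821, 2022.

[4] E. Gabrielli and G. Tolomei, "Optimizing Byzantine node placement in decentralized federated learning," arXiv:2609.01495, 2026.

[5] D. Richards and P. Rebeschini, "Graph-dependent implicit regularisation for distributed stochastic subgradient descent," *J. Mach. Learn. Res.*, 2020.

[6] B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, and G. Neglia, "Improved stability and generalization guarantees of the decentralized SGD algorithm," in *ICML*, 2024.

[7] Y. Liang, Y. Sun, X. Cao, and L. Shen, "Stability and generalization of push-sum based decentralized optimization over directed graphs," arXiv:2602.20567, 2026.

[8] J. Wang, P. Luo, Z. Wen, D. Li, and T. Sun, "Unveiling high-probability generalization in decentralized SGD," arXiv:2605.10205, 2026.

[9] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *NeurIPS*, 2022.

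[10] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154, 2026.

[11] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, 2016.

[12] J. Zeng and W. Yin, "On nonconvex decentralized gradient descent," *IEEE Trans. Signal Process.*, 2018.

[13] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Math.*, 1980.

[14] S. Poljak and D. Turzík, "On an application of convexity to discrete systems," *Discrete Appl. Math.*, 1986.

[15] T. Chen, X. Liu, and W. Lu, "Pinning complex networks by a single controller," *IEEE Trans. Circuits Syst. I*, 2007.

[16] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*. Princeton University Press, 2005.

[17] M.-H. Wang, M. Kot, and M. G. Neubert, "Integrodifference equations, Allee effects, and invasions," *J. Math. Biol.*, 2002.

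[18] H. Berestycki, J. Bouhours, and G. Chapuisat, "Front blocking and propagation in cylinders with varying cross section," *Calc. Var. Partial Differential Equations*, 2016.

[19] B. Ying, K. Yuan, Y. Chen, H. Hu, P. Pan, and W. Yin, "Exponential graph is provably efficient for decentralized deep training," in *NeurIPS*, 2021.

[20] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM J. Optim.*, 2017.
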